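# Unauthorized Clients and the Minimax Cost of Byzantine Attacks in Non-Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** In federated learning (FL) with partial participation, only $M$ of $n$ clients are authorized to upload in a round, although all of them may hear the broadcast and compute. We determine what this computation can achieve when a fixed set of at most $f=\delta n$ clients is Byzantine. The objective is $L$-smooth and non-convex, with initial gap $\Delta$, gradient variance $\sigma^2$ and client dissimilarity $\zeta^2$. Cohorts are uniformly random, senders are identified, and each client computes one stochastic gradient per round. Write $H=L\Delta/\epsilon^2$, $s=\sigma^2/\epsilon^2$ and $z=\zeta^2/\epsilon^2$. Suppose that $1\le f\le n/40$, that $H$ exceeds a constant, and that $\epsilon$ exceeds the unavoidable floor $\sqrt\delta\,\zeta$ by a logarithmic factor. Then, up to logarithmic factors, the dimension-free minimax number of rounds for finding an $\epsilon$-stationary point is

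$$H+\frac{Hz}{M}+H\sqrt{\frac sM}+\frac{(H+f)s}{n}+\min\Big\{H\delta s,\ \sqrt{\frac{Hfs}{M}}\Big\}.$$

The lower bound holds for all randomized algorithms. Thus the standard Byzantine term $H\delta s$, of order $\epsilon^{-4}$, is necessary in very large populations, but under full participation it can be replaced by $\delta s$, of order $\epsilon^{-2}$. At sufficiently high accuracy, methods that use a bounded number of gradients per upload need a number of rounds that diverges with $n$, while the minimax number stays bounded.

**Keywords:** federated learning; convergence analysis; Byzantine robustness; partial participation; lower bounds

**MSC:** 68W40; 68Q25; 90C26

## 1. Introduction

Federated learning trains a shared model on data held by many clients. Because the uplink is scarce, FEDAVG [1] lets only a small random cohort upload in each round. Li, Chen and Yu [2] observed that in a broadcast network the remaining clients can still compute. Their algorithm FEDUMF stores the update of an unauthorized round and fuses it into the next upload. Behind it lies a general question: how much of the benefit of full participation can be recovered from clients that compute but rarely speak?

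This question matters most when some clients are Byzantine and may send arbitrary messages. Without attacks, many noisy uploads can replace one accurate upload. Under attack they cannot, because an attacker can hide a bias inside the noise of a single honest message. The usual remedy is for each client to average its own gradients over time [3]. In a large population a client is seldom selected twice, so this averaging must take place while it is unauthorized.

Even with full participation, the cost of an attack has been understood only for restricted methods. In the notation of the abstract, the standard bound under bounded variance is $O(H+Hs/n+H\delta s)$ rounds [3,4]. It is optimal for a class of methods built on robust aggregation rules [5]. Its last term charges for the attack at each of the $H$ gradient steps, and it limits the speedup from collaboration to $1/\delta$.

In this paper we allow arbitrary algorithms and find the minimax number of rounds. Each Byzantine identity turns out to be able to spoil about one gradient estimate's worth of samples over the entire run. The attacker can therefore act at every step only if it has enough fresh identities.

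The main contributions are as follows. The first three assume Assumptions 1 to 3 below, $1\le f\le n/40$, $H$ above a constant, and $\epsilon$ a logarithmic factor above $\sqrt\delta\,\zeta$. They hold up to logarithmic factors.

1. We propose FEDRUF (Robust Unauthorized Fusion), which attains the bound in the abstract for every cohort size. A client stores and uploads one model-sized vector.
2. We prove a matching lower bound in unrestricted dimension, for all randomized algorithms and all message lengths. In particular, the term $H\delta s$ is necessary when $n\ge MH\delta s$.
3. For $M=n$ the complexity is $H+Hs/n+\delta s$. This improves the Byzantine term of [3–5] by the factor $H$ and restores linear speedup in $n$ at high accuracy.
4. We show that unauthorized computation is necessary. If each upload uses at most $q$ new gradients, $H\ge2$, and $\delta s$ exceeds a constant multiple of $q$, then the number of rounds diverges with $n$. This covers FEDAVG and FEDUMF with any aggregation rule.

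Section 2 reviews related works. Section 3 describes the model and the algorithm, and Section 4 contains the proofs. Section 5 gives examples, and Section 6 concludes.

## 2. Related Works

Ref. [3] showed that defenses which ignore history have an error floor, and removed it with client momentum. Ref. [4] treated heterogeneous data by bucketing and established the floor $\sqrt\delta\,\zeta$. Ref. [5] proved a lower bound containing $H\delta s$ for methods that pass client messages through a robust aggregator. FEDRUF lies outside that class, because it examines correlations between identified clients over time.

Refs. [6,7] also keep records on individual clients. For identical data and almost surely bounded noise, the non-convex Byzantine term in [7] is of order $\delta^2\epsilon^{-4}$. Ref. [8] obtains attack-free leading terms when peers can recompute one another's gradients, which private data rule out. Partial participation under attack is studied in [9–11], where unselected clients do not compute. To the best of our knowledge, none of these works gives a matching non-convex lower bound for unrestricted algorithms.

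Our upper bound uses the spectral filter of robust statistics [12]. Running this filter online, and controlling the resulting error by a dyadic decomposition, is due to Kane, Diakonikolas, Xiao and Liu [13]. We adapt their idea to adaptively chosen gradients that are heavy-tailed, heterogeneous and mostly unobserved. We also use the median-of-means principle [14]. The attack-free term $H\sqrt{s/M}$ has an analogue for line networks in [15].

Our lower bound builds on the chain of [16] and the gated Bernoulli noise of [17]. Hiding a sign vector in each block of the chain follows [18]. Mirroring honest outliers is the standard two-point argument for Huber contamination [19]. The additional step is to spread one fixed set of Byzantine clients over the entire chain.

## 3. The FEDRUF Algorithm

### 3.1. The FL Model

There are $n$ clients. An unknown set of at most $f$ of them is Byzantine, and this set is fixed before the run. Throughout,

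$$1\le f\le n/40,\qquad \delta=f/n.$$

The other clients form the honest set $\mathcal H$. They have differentiable losses $\ell_i:\mathbb R^d\to\mathbb R$, and the objective is

$$\ell(\theta)=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\ell_i(\theta).$$

In each round the server broadcasts a message. Every honest client then makes one stochastic gradient call at a point of its choice. Finally, a fresh uniformly random cohort of $M$ clients uploads, and the server sees who sent each message.

Byzantine clients know the losses and the entire history, including current honest messages. They do not know future randomness.

### 3.2. FEDRUF Algorithm Description

A cohort can supply $M$ independent uniform *draws* from $[n]$. The server generates $M$ independent uniform indices and relabels their distinct values by a random injection into the cohort. By symmetry, the relabeled indices are again independent and uniform.

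A *phase at $\theta$ with $r$ draws* has two parts. For $\tau$ rounds every client calls its oracle at $\theta$, whether authorized or not, and fuses the responses into their average $g_i$. During the next $\lceil r/M\rceil$ rounds the authorized clients upload $g_i$, and the server extracts $r$ draws. Every phase uses fresh oracle calls.

The *center* of $k$ vectors is the one among them that needs the smallest ball around it to cover more than $k/2$ of them. We write $\operatorname{clip}_\rho$ for projection onto the ball of radius $\rho$ about the origin.

The server assigns a vector $Y_{it}$ to every client $i$ at every step $t$. For $A\subseteq[n]$, let $\bar Y_t(A)$ be the average of $Y_{it}$ over $i\in A$. Let $Z(A,t)$ be the $|A|\times td$ matrix with rows

$$\big(Y_{iu}-\bar Y_u(A)\big)_{u\le t},\qquad i\in A.$$

Matrix norms are operator norms unless marked otherwise.

> **Algorithm 1: FEDRUF**
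>
> Initialize $\theta_1=0$ and $A=[n]$. For $t=1,\dots,N$:
>
> 1. Run $k$ phases at $\theta_t$ with $b$ draws each. Average the drawn reports within each phase. Let $c_t$ be the center of the $k$ averages.
> 2. If the filter is off, set $\hat g_t=c_t$ and go to line 6.
> 3. Run one phase at $\theta_t$ with $m$ draws. If client $i$ is drawn $K_i$ times, set $Y_{it}=c_t+\frac nmK_i\operatorname{clip}_\rho(g_i-c_t)$, using its first report. Thus $Y_{it}=c_t$ for an undrawn client.
> 4. While $\|Z(A,t)\|>12\Gamma$ and $|A|>n-20f$, compute a top unit left singular vector $\omega$ of $Z(A,t)$ and remove one client from $A$, choosing $i$ with probability $\omega_i^2$.
> 5. Set $A_t=A$ and $\hat g_t=\bar Y_t(A_t)$.
> 6. Set $\theta_{t+1}=\theta_t-\hat g_t/L$.
>
> Output a uniformly random one of $\theta_1,\dots,\theta_N$.

The filter needs only the $n\times n$ Gram matrix of the rows $(Y_{iu})_{u\le t}$, so the server runs in polynomial time. The parameters are specified in Section 4.1.

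## 4. Analysis of Convergence

We make the following assumptions.

**Assumption 1.** *The objective $\ell$ is $L$-smooth, and $\ell(0)-\inf\ell\le\Delta$.*

**Assumption 2.** *A call by honest client $i$ at $\theta$ uses fresh randomness. It returns a vector with mean $\nabla\ell_i(\theta)$ and total variance at most $\sigma^2$.*

**Assumption 3.** *For every $\theta$, $\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\|\nabla\ell_i(\theta)-\nabla\ell(\theta)\|^2\le\zeta^2$.*

Unlike [2], we assume neither smooth sample gradients nor a bounded second moment.

Let $T^*$ be the least number of rounds in which some algorithm returns $\hat\theta$ with $\|\nabla\ell(\hat\theta)\|\le\epsilon$ with probability at least $2/3$, for every dimension, instance and attack. Put

$$H=\frac{L\Delta}{\epsilon^2},\qquad s=\frac{\sigma^2}{\epsilon^2},\qquad z=\frac{\zeta^2}{\epsilon^2},\qquad \Lambda=\log(2+M+H+s),$$

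$$\Phi=H+\frac{Hz}{M}+H\sqrt{\frac sM}+\frac{(H+f)s}{n}+\min\Big\{H\delta s,\sqrt{\frac{Hfs}{M}}\Big\}.\tag{1}$$

The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

### 4.1. Upper Bound

Assume $H\ge1$. Let $N$ be the power of two in $[80H,160H)$, and let $k=\lceil6\log(100N)\rceil$. We choose a large constant $C_1$ and then a larger constant $C_2$. Set

$$Q=C_2\Lambda^5(1+f/H)s,\qquad \tau_1=1+\big\lfloor\sqrt{Q/M}+Q/n\big\rfloor.$$

If $\tau_1\le\delta s$, the filter is on and $\tau=\tau_1$. Otherwise the filter is off and

$$\tau=\big\lceil C_2\big(1+\delta s+\sqrt{s/M}+z/M\big)\big\rceil.$$

In both cases,

$$m=\min\{n,M\tau\},\quad b=\min\Big\{m,\Big\lfloor\frac1{10\delta}\Big\rfloor\Big\},\quad v=\frac{\sigma^2}{\tau}+\zeta^2,\quad \rho=\sqrt{mv},$$

$$\Gamma^2=C_1\frac{n^2}{f}\Big(\delta N\zeta^2+(N+\Lambda^3f)\frac vm\Big).\tag{2}$$

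When the filter is on, $\sqrt{fs/(HM)}\le\delta s$. Hence $n\le MHs$, and $\log n\le3\Lambda$.

Four lemmas lead to Theorem 1.

**Lemma 1.** *With probability at least $0.99$, $\|c_t-\nabla\ell(\theta_t)\|^2\le180v/b$ for all $t$.*

**Proof.** Condition on the history before a phase in line 1. The phase draws a Byzantine client with probability at most $b\delta\le1/10$. Given that it does not, its draws are independent and uniform on $\mathcal H$. The mean squared error of its average is then at most

$$\frac{\zeta^2}b+\frac{\sigma^2}{\tau}\Big(\frac1b+\frac1{|\mathcal H|}\Big)\le\frac{2v}b.$$

So the average lies within $r=\sqrt{20v/b}$ of $\nabla\ell(\theta_t)$ with conditional probability at least $4/5$. By the Azuma–Hoeffding inequality, more than half of the $k$ averages do so, except with probability $e^{-0.18k}\le1/(100N)$. In that case the ball defining $c_t$ has radius at most $2r$ and contains one of these averages. The error of $c_t$ is therefore at most $3r$. □

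In Lemmas 2 and 3 the filter is on. A few honest clients may be persistent outliers, and we set them aside in the analysis. Let $h_{it}=\|\nabla\ell_i(\theta_t)-\nabla\ell(\theta_t)\|$, and define the decreasing sets

$$G_t=\Big\{i\in\mathcal H:\ \sum_{u\le t}h_{iu}^2\le N\zeta^2/\delta\Big\}.$$

By Assumption 3, at most $f$ honest clients lie outside $G_N$. Thus $|G_N|\ge n-2f$. Let $X_t$ be the matrix with rows $(Y_{iu}-\nabla\ell(\theta_u))_{u\le t}$ for $i\in G_t$.

**Lemma 2.** *With probability at least $0.96$, we have $\|X_t\|\le\Gamma$ for all $t$, and*

$$\sum_{t=1}^N\|\bar Y_t(G_t)-\nabla\ell(\theta_t)\|^2\le CN\Big(\delta\zeta^2+\frac vm\Big).\tag{3}$$

**Proof.** Let $\mathbb E_t$ denote expectation given the history before line 3 of step $t$. This history determines $\theta_t$, $c_t$ and $G_t$. Call the step *accurate* if $\|c_t-\nabla\ell(\theta_t)\|^2\le180v$. By Lemma 1, all steps are accurate with probability at least $0.99$.

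*Moments.* Fix an accurate step. For honest $i$, put

$$R_i=\operatorname{clip}_\rho(g_i-c_t),\qquad r_i=\mathbb E_tR_i,\qquad V_{it}=\mathbb E_t\|g_i-c_t\|^2\le361v+2h_{it}^2.$$

In particular, $\sum_{i\in\mathcal H}V_{it}\le363nv$. We decompose

$$Y_{it}-\nabla\ell(\theta_t)=\big(\nabla\ell_i(\theta_t)-\nabla\ell(\theta_t)\big)+\beta_i+\xi_i,\tag{4}$$

where $\beta_i=c_t+r_i-\nabla\ell_i(\theta_t)$ and $\xi_i=\frac nmK_iR_i-r_i$.

The clipping bias satisfies

$$\|\beta_i\|\le\mathbb E_t(\|g_i-c_t\|-\rho)_+\le\min\{V_{it}/\rho,\sqrt{V_{it}}\}.$$

It follows that

$$\sum_{i\in\mathcal H}\|\beta_i\|\le Cn\sqrt{v/m},\qquad \sum_{i\in\mathcal H}\|\beta_i\|^2\le Cn(v/m+\zeta^2).\tag{5}$$

For the second sum, use $V_{it}/\rho$ when $h_{it}^2\le v$, and $\sqrt{V_{it}}$ otherwise.

The vectors $R_i$ are independent of one another and of the multinomial counts $K_i$. Hence $\mathbb E_t\xi_i=0$, and $\mathbb E_t\langle\xi_i,\xi_j\rangle=-\langle r_i,r_j\rangle/m$ for $i\ne j$. Since $\mathbb EK_i^2\le2m/n$, we also have $\mathbb E_t\|\xi_i\|^2\le\frac{2n}mV_{it}-\|r_i\|^2$.

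Let $\Xi_t$ be the $n\times d$ matrix with rows $\xi_i$ for $i\in G_t$ and zero rows elsewhere. On an inaccurate step, set $\Xi_t=0$. Gram matrices are positive semidefinite, so in either case

$$\mathbb E_t\,\Xi_t\Xi_t^\top\preceq\frac{2n}m\operatorname{diag}\big((361v+2h_{it}^2)\mathbf 1\{i\in G_t\}\big).\tag{6}$$

*Proof of (3).* The first terms in (4) sum to zero over $\mathcal H$. By the Cauchy–Schwarz inequality on $\mathcal H\setminus G_t$, their sum over $G_t$ has norm at most $\sqrt{fn}\,\zeta$. With (5) and (6), this gives

$$\mathbb E_t\|\bar Y_t(G_t)-\nabla\ell(\theta_t)\|^2\le C(\delta\zeta^2+v/m)$$

on accurate steps. Markov's inequality yields (3), with additional failure probability $0.01$.

*Size of one step.* Independent variables in $[0,\rho^2]$ have sum at most twice its mean plus $\rho^2x$, except with probability $e^{-x}$. Take $x=C\Lambda$. Apply this first to the variables $\|R_i\|^2$, and then, given them, to the $m$ draws. We obtain

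$$\sum_{i\in\mathcal H}\|R_i\|^2\le C\Lambda nv,\qquad \sum_{i\in\mathcal H}K_i\|R_i\|^2\le C\Lambda mv.$$

Moreover, $\Pr(K_i\ge j)\le1/j!$ because $m\le n$, so a union bound gives $\max_iK_i\le C\Lambda$. With total failure probability at most $0.01$, all steps therefore satisfy

$$\|\Xi_t\|_F^2\le\frac{2n^2}{m^2}\sum_{i\in\mathcal H}K_i^2\|R_i\|^2+726nv\le B:=C\Lambda^2\frac{n^2v}m.\tag{7}$$

*Operator norm.* Put $W_t=\Xi_t\Xi_t^\top\mathbf 1\{\|\Xi_t\|_F^2\le B\}$. Then $\mathbb E_te^{W_t/B}\preceq I+2\mathbb E_tW_t/B$.

We use the following consequence of Lieb's theorem [20, Corollary 3.3]. For a fixed symmetric matrix $S$ and a random symmetric matrix $W$,

$$\mathbb E\operatorname{tr}e^{S+W}\le\operatorname{tr}\exp(S+\log\mathbb Ee^W).$$

Applying this at each step gives $\mathbb E\operatorname{tr}\exp\big(\sum_t(W_t-2\mathbb E_tW_t)/B\big)\le n$. By (6) and the definition of $G_t$, we always have $\sum_t\mathbb E_tW_t\preceq\frac{CnNv}{m\delta}I$. Markov's inequality now shows that, with probability at least $0.99$,

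$$\Big\|\sum_tW_t\Big\|\le\frac{CnNv}{m\delta}+B\log(100n).\tag{8}$$

Under (7), the left side of (8) equals $\|[\Xi_1,\dots,\Xi_N]\|^2$. Since $G_t\subseteq G_u$ for $u\le t$, the $\xi$-part of $X_t$ is a submatrix of $[\Xi_1,\dots,\Xi_N]$. The remaining part of $X_t$ has squared Frobenius norm at most $CnN(\zeta^2+v/m)$, by (4) and (5). For $C_1$ large, both bounds are at most $\Gamma^2/4$. □

**Lemma 3.** *The probability that $\|X_t\|\le\Gamma$ for all $t$ and the filter removes $20f$ clients is at most $0.01$.*

**Proof.** Consider a removal at a step with $\|X_t\|\le\Gamma$. Let $G=A\cap G_t$. Then $|G|\ge9n/20$ and $|A\setminus G|\le n/20$.

Let $\lambda>12\Gamma$ be the top singular value of $Z(A,t)$, with right singular vector $e$. Let $y_i$ be the inner product of $e$ with $(Y_{iu}-\nabla\ell(\theta_u))_{u\le t}$, and let $\bar y$ be the mean of $y_i$ over $A$. Then $\omega_i=(y_i-\bar y)/\lambda$ and $\|y_G\|/\lambda\le1/12$. From $\sum_{i\in A}\omega_i=0$ we get

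$$|G|\,|\bar y|/\lambda\le\sqrt{|G|}/12+\sqrt{|A\setminus G|}.$$

Consequently,

$$\|\omega_G\|\le\frac1{12}+\frac{\sqrt{|G|}\,|\bar y|}{\lambda}\le\frac16+\frac13=\frac12.$$

The removed client thus lies outside $G_t$ with conditional probability at least $3/4$. At most $2f$ removals can be of this kind, since all such clients lie outside $G_N$. The probability in question is therefore at most $\Pr(\mathrm{Bin}(20f,3/4)\le2f)<0.01$. □

The next lemma is deterministic. It is the dyadic argument of [13] in the form that we need.

**Lemma 4.** *Let $(A_t)$ and $(G_t)$ be decreasing sequences of subsets of $[n]$ with $|A_N|\ge n-20f$ and $|G_N|\ge n-2f$. If $\|Z(A_t,t)\|$ and $\|Z(G_t,t)\|$ are at most $12\Gamma$ for all $t$, then*

$$\sum_{t=1}^N\|\bar Y_t(A_t)-\bar Y_t(G_t)\|^2\le C(\log N)^2\,\frac{f\Gamma^2}{n^2}.$$

**Proof.** The rows of $Z(A,u)$ sum to zero. For $A'\subseteq A$ with $|A'|\ge n/3$, it follows that

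$$\sum_{t\le u}\|\bar Y_t(A')-\bar Y_t(A)\|^2\le\frac{9|A\setminus A'|}{n^2}\|Z(A,u)\|^2.\tag{9}$$

Put $t_j=2^j\lceil t/2^j\rceil$. Then

$$\bar Y_t(A_t)-\bar Y_t(A_N)=\sum_{j=0}^{\log_2N-1}\big(\bar Y_t(A_{t_j})-\bar Y_t(A_{t_{j+1}})\big).$$

Fix $j$. The summand vanishes unless $u=t_j$ is an odd multiple of $2^j$, in which case $t\le u$ and $t_{j+1}=u+2^j$. Apply (9) for each such $u$. The sets $A_u\setminus A_{u+2^j}$ are disjoint and have total size at most $20f$. Hence level $j$ has total squared norm at most $Cf\Gamma^2/n^2$.

The triangle inequality over the levels bounds $\sum_t\|\bar Y_t(A_t)-\bar Y_t(A_N)\|^2$ as required. The same argument applies to $(G_t)$. Finally, (9) with $u=N$ compares both $A_N$ and $G_N$ with $A_N\cap G_N$, which has at least $9n/20$ elements. □

**Theorem 1.** *Let Assumptions 1 to 3 hold, with $1\le f\le n/40$, $H\ge1$ and $\epsilon\ge C\Lambda\sqrt\delta\,\zeta$. Then* FEDRUF *uses at most $C\Lambda^6\Phi$ rounds and returns an $\epsilon$-stationary point with probability at least $0.9$.*

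**Proof.** We first show that, with probability at least $0.95$,

$$\frac1N\sum_{t=1}^N\|\hat g_t-\nabla\ell(\theta_t)\|^2\le\frac{\epsilon^2}{40}.\tag{10}$$

If the filter is off, Lemma 1 bounds every term by

$$180\Big(\frac{\sigma^2}\tau+\zeta^2\Big)\Big(20\delta+\frac1{M\tau}\Big).$$

The choice of $\tau$ and the condition on $\epsilon$ give (10).

If the filter is on, Lemmas 2 and 3 show that, with probability at least $0.95$, the conclusions of Lemma 2 hold and the removal limit is not reached. Then $\|Z(A_t,t)\|\le12\Gamma$ for all $t$. Centering is an orthogonal projection, so also $\|Z(G_t,t)\|\le\|X_t\|\le\Gamma$. By Lemma 4, (2) and (3), the left side of (10) is at most

$$C\Lambda^2\delta\zeta^2+C\Lambda^5(1+f/N)\frac vm.$$

Since $\tau\le\delta s$, we have $\sigma^2/\tau\ge\epsilon^2/\delta\ge\zeta^2$. Also $m\tau\ge Q$. Thus $v/m\le2\sigma^2/Q$, and (10) follows for $C_2$ large.

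Smoothness gives

$$\ell(\theta_{t+1})\le\ell(\theta_t)-\frac{\|\nabla\ell(\theta_t)\|^2}{2L}+\frac{\|\hat g_t-\nabla\ell(\theta_t)\|^2}{2L}.$$

Under (10), the average of $\|\nabla\ell(\theta_t)\|^2$ is therefore at most $2L\Delta/N+\epsilon^2/40\le\epsilon^2/20$. The random output then fails with probability at most $0.05$.

Each phase takes at most $2\tau$ rounds, so the total is at most $CH\Lambda\tau$. In both modes,

$$\tau\le C\big(1+z/M+\sqrt{s/M}+\min\{\delta s,\tau_1\}\big),$$

and

$$\tau_1\le1+C\Lambda^5\Big(\sqrt{\frac sM}+\frac{(H+f)s}{Hn}+\sqrt{\frac{fs}{HM}}\Big).$$

Hence $H\tau\le C\Lambda^5\Phi$. □

**Remark 1.** With the filter on, the run gathers about $(H+f)s$ useful stochastic gradients, up to logarithms. One estimate of accuracy $\epsilon$ needs $s$ of them. In this sense each Byzantine client costs one additional estimate.

### 4.2. Lower Bounds

We first construct the hard function. Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define

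$$\Psi(a)=\psi(4a-1),\qquad\Psi_0(a)=\psi(8a-1),\qquad\chi(y)=\frac y{\sqrt{1+\|y\|^2}}.$$

Let $u_1,\dots,u_J\in\{\pm p^{-1/2}\}^p$. For $x=(x_1,\dots,x_J)\in(\mathbb R^p)^J$, put $a_0=1$ and $a_j=\langle u_j,\chi(x_j)\rangle$. With $\kappa=1+2\|\Psi'\|_\infty$ and $\nu=1/(2\kappa+1)$, let

$$F(x)=-\sum_{j=1}^J\Psi(a_{j-1})(1+a_j)+\frac\nu2\|x\|^2.$$

For $w=(w_1,\dots,w_J)\in(\mathbb R^p)^J$, define

$$P_j(x)=\Psi(a_{j-1})\Big[1-\psi\Big(\sum_{i\ge j}\Psi_0(a_i)\Big)\Big],$$

$$F_w(x)=F(x)-\sum_{j=1}^JP_j(x)\langle w_j-u_j,\chi(x_j)\rangle.$$

**Lemma 5.** *The following statements hold.*

1. *$F$ is $C$-smooth, and $F(0)-\inf F\le2J$.*
2. *If $a_J<1/2$, then $\|\nabla F(x)\|\ge\nu/4$.*
3. *For each $x$ there is an index $j$, not depending on $w$, with $\|\nabla F_w(x)-\nabla F(x)\|\le C\|w_j-u_j\|$.*
4. *There is a function $F^{(j)}_w$, depending only on $u_1,\dots,u_{j-1}$ and $w_1,\dots,w_j$, such that $\nabla F_w(x)=\nabla F_w^{(j)}(x)$ whenever $a_i\le1/8$ for all $i\ge j$.*

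**Proof.** (1) The first two derivatives of $\chi$ are bounded independently of $p$, and each term of the sum involves at most two adjacent blocks. Also $F(0)=-1$ and $F\ge-2J$.

(2) Let $j$ be the first index with $a_j<1/2$. Write $y=x_j$ and $r=\sqrt{1+\|y\|^2}$. The gradient in block $j$ is

$$g=-\frac\alpha r\big(I-\chi(y)\chi(y)^\top\big)u_j+\nu y$$

for some $\alpha\in[1,\kappa]$.

Suppose $r^2\le1/\nu$. We have $\langle u_j,g\rangle=-\alpha(1-a_j^2)/r+\nu ra_j$. This is at most $-1/(4r)\le-\nu/4$ if $|a_j|\le1/2$, and at most $-\nu/2$ if $a_j<-1/2$.

Suppose $r^2>1/\nu$. Then $\|y\|^2>2\kappa$, and $\langle y,g\rangle=-\alpha a_j/r^2+\nu\|y\|^2\ge\nu\|y\|^2/2$. Hence $\|g\|\ge\nu/2$.

(3) If $P_j(x)>0$ and $j>1$, then $\Psi_0(a_{j-1})=1$, so $P_i(x)=0$ for every $i<j$. Thus at most one $P_j$ is nonzero at $x$. The others have zero gradient there because they are nonnegative.

It remains to bound $\nabla P_j$. Nonnegativity of $\Psi_0$ gives $(\Psi_0')^2\le2\|\Psi_0''\|_\infty\Psi_0$. The sum $\sum_{i\ge j}\Psi_0(a_i)$ therefore has gradient of norm at most $C$ wherever its value is at most $1$. Elsewhere $\psi'$ vanishes. So $\|\nabla P_j\|\le C$.

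(4) For $i\ge j$, both $\Psi(a_i)$ and $\Psi_0(a_i)$ have zero value and gradient at such a point. Define $F_w^{(j)}$ by replacing them with zero. The terms of index above $j$ disappear. The two terms of index $j$ combine into $-\Psi(a_{j-1})(1+\langle w_j,\chi(x_j)\rangle)$, in which $u_j$ does not occur. □

We rescale $F$ and $F_w$ in the same way. With $\eta=8\epsilon/\nu$ and $C$ the smoothness constant of Lemma 5, take

$$\ell(\theta)=\frac{C\eta^2}LF\Big(\frac{L\theta}{C\eta}\Big),\qquad J=\lfloor cH\rfloor.$$

Then Assumption 1 holds, and $\|\nabla\ell\|\ge2\epsilon$ whenever $a_J<1/2$. Suppose $\mathbb Ew=u$ and $\mathbb E\|w_j-u_j\|^2\le1/\pi$ for all $j$. Since $F_w$ is affine in $w$, its rescaled gradient is unbiased. By Lemma 5(3), its variance is at most $C_3\epsilon^2/\pi$ for a universal $C_3$.

**Lemma 6.** *Let $D(T)=\lceil6MT/n+\log_2(20\min\{n,MT\})\rceil$. With probability at least $0.95$, no client is authorized more than $D(T)$ times in $T$ rounds.*

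**Proof.** Put $\lambda=MT/n$ and $D=D(T)\ge6\lambda$. The failure probability is at most

$$\frac{n\lambda^{D+1}}{(D+1)!}\le n\min\{1,\lambda\}\Big(\frac{e\lambda}D\Big)^D\le\min\{n,MT\}\,2^{-D}\le\frac1{20}.\qquad\square$$

**Lemma 7.** *Let $J\ge2$ and $z\le n$. For an integer $\tau\ge1$, put $T=(J-1)\tau$, $p=\lceil C\log(2MTJ)\rceil$ and $D=\min\{J,D(T)\}$. Then $T^*>T$ under each of the following conditions:*

- *(a) $\tau=1$;*
- *(b) $\tau\min\{n,M\tau+1\}\le cs$;*
- *(c) $M\tau+1\le cz$;*
- *(d) $\tau pD\le c\delta s$.*

**Proof.** Draw all signs in $u$ independently and uniformly. Divide the rounds into $J-1$ consecutive *periods* of length $\tau$.

*The instances.* In cases (a) to (c) all clients are honest.

In (a), every client has loss $\ell$ and exact gradients.

In (b), every client has loss $\ell$. A call returns the rescaled $\nabla F_w$ with

$$w_{jl}=\gamma_{jl}u_{jl}/\pi,\qquad\pi=C_3/s.\tag{11}$$

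The *masks* $\gamma_{jl}$ are fresh independent Bernoulli($\pi$) variables. Assumption 2 holds.

In (c), gradients are exact. For every $(j,l)$, choose independently a uniformly random set of $K=\lceil C_3n/z\rceil$ clients. Give these clients $w_{jl}=(n/K)u_{jl}$ and the others $w_{jl}=0$. Each client's loss is its rescaled $F_w$. These losses average to $\ell$ and satisfy Assumption 3.

In (d), honest clients are as in (b). We generate their masks and the attack together. Give each client a *tape* of $D\tau p$ independent symbols. A symbol equals $+1$ with probability $\pi/(1+\pi)$, equals $-1$ with the same probability, and is $0$ otherwise. Declare the client Byzantine if its tape contains a $-1$.

Suppose period $j$ is the $r$-th period in which the client is authorized, with $r\le D$. Then the masks $\gamma_{j1},\dots,\gamma_{jp}$ of its $\tau$ calls in that period are read from the $r$-th segment of its tape. All other masks are fresh Bernoulli($\pi$) variables. Every client runs the prescribed algorithm on the responses given by (11).

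This is a legitimate attack for the following reasons.

- The Byzantine set depends only on the tapes, so it is fixed before the cohorts are drawn.
- Its expected size is at most $nD\tau p\pi\le f/20$. Its size is therefore at most $f$ with probability at least $0.95$.
- Given that a tape has no $-1$, its symbols are independent Bernoulli($\pi$) variables. Honest clients thus have the oracle of case (b), whatever the cohorts are.
- A Byzantine client need not foresee its authorization. It simulates its past calls only when it is asked to upload.

*The ideal run.* Condition on the cohorts and on the algorithm's random seeds. In case (d), assume that no client is authorized in more than $D$ periods. By Lemma 6, this has probability at least $0.95$.

In the ideal run, calls in period $j$ are answered with $F_w^{(j)}$ instead of $F_w$. Only clients that are authorized at least once affect the output, and they make at most $MT^2$ calls. We show that, with probability at least $0.95$, each of these calls satisfies

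$$a_i\le1/8\quad\text{for all }i\ge j,\tag{12}$$

where $j$ is its period, and that the output satisfies $a_J\le1/8$.

A query in period $j$ is independent of $u_i$ for $i>j$. By Hoeffding's inequality, $\Pr(a_i>1/8)\le e^{-p/128}$. The same bound applies to $a_J$ at the output.

Now take $i=j$. Earlier periods involve neither $u_j$ nor $w_j$. The query can depend on $u_j$ only through period-$j$ responses of its own client and of the at most $M\tau$ clients authorized in that period. We define a set $E\subseteq[p]$ of *exposed* coordinates.

- In (a), the query precedes every response of its period. Take $E=\varnothing$.
- In (b), $l$ is exposed if one of these responses has $\gamma_{jl}\ne0$. This has probability at most $\pi\tau\min\{n,M\tau+1\}$.
- In (c), $l$ is exposed if one of these clients has $w_{jl}\ne0$. This has probability at most $(M\tau+1)K/n\le(M\tau+1)(C_3+1)/z$.
- In (d), the masks of the authorized clients are independent and symmetric. Their vectors $w_j$ are therefore jointly independent of $u_j$ and of the earlier periods, and we condition on these vectors. If the querying client is authorized in the period, take $E=\varnothing$. Otherwise $l$ is exposed if one of its own masks $\gamma_{jl}$ in the period is nonzero, which has probability at most $\pi\tau$.

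In each case, for $c$ small, coordinates are exposed independently with probability at most $1/1000$. Given $E$ and the query, the signs outside $E$ are still independent and uniform.

By Chernoff's bound, $|E|\le p/256$ except with probability $e^{-cp}$. The exposed coordinates then contribute at most $1/16$ to $a_j$. The other coordinates contribute more than $1/16$ with probability at most $e^{-p/512}$. A union bound and the choice of $p$ prove the claim.

*Conclusion.* Under (12), Lemma 5(4) and induction over the rounds show that the real and ideal runs have the same output. That output has gradient norm at least $2\epsilon$. The algorithm thus succeeds with probability at most $0.1$ in our random experiment. An algorithm that succeeds with probability $2/3$ on every legitimate instance would succeed with probability at least $0.95\cdot2/3$. Hence $T^*>T$. □

**Theorem 2.** *Let $1\le f\le n/40$, $H\ge C$ and $\epsilon\ge\sqrt\delta\,\zeta$. For the class given by Assumptions 1 to 3, $T^*\ge c\Phi/\Lambda^2$. If moreover $\epsilon\ge C\Lambda\sqrt\delta\,\zeta$, then*

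$$c\Lambda^{-2}\Phi\le T^*\le C\Lambda^6\Phi.$$

**Proof.** We have $z\le1/\delta\le n$ and $J-1\ge cH$. Case (a) of Lemma 7 gives $T^*\ge cH$. Now let $\tau$ be the integer part of each of the quantities

$$c\sqrt{\frac sM},\qquad\frac{cs}n,\qquad\frac{cz}M,\qquad\frac{c\delta s}{\Lambda H},\qquad c\min\Big\{\frac{\delta s}{\Lambda^2},\sqrt{\frac{fs}{\Lambda MH}}\Big\}$$

in turn. We claim that $T^*$ is at least $cH$ times each of them. If the integer part is zero, this follows from case (a).

Otherwise, the first two choices satisfy (b), and the third satisfies (c). For the last two we have $\tau\le s$, so $p\le C\Lambda$ and

$$D\le C\min\{H,\ MH\tau/n+\Lambda\}.$$

They satisfy (d), by the first and second bounds on $D$ respectively. Since $\delta s=fs/n$, these bounds cover every term of (1). The upper bound is Theorem 1. □

**Remark 2.** The restriction on $\epsilon$ is necessary up to the factor $C\Lambda$, as shown in [4]. Suppose $H\ge2$ and $\epsilon<\beta\le\min\{2\epsilon,\sqrt\delta\,\zeta\}$. In dimension one, give two groups of $f$ clients the losses $L\theta^2/2\pm\beta(n-f)\theta/f$, and give the rest $L\theta^2/2$. Either group could be the Byzantine one. The two resulting objectives $L\theta^2/2\pm\beta\theta$ have no common $\epsilon$-stationary point.

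**Remark 3.** Only the term $Hz/M$ uses local losses that are not individually $L$-smooth. All other terms are necessary even when the honest clients share one loss.

We finally consider methods that discard most unauthorized computation. Call an algorithm *$q$-limited* if each upload depends on at most $q$ of the sender's oracle responses beyond those used by its earlier uploads. The choice of these responses must be determined by the cohorts so far. Any number of calls per round and any server rule are allowed. With $K$ local steps, FEDAVG is $K$-limited and FEDUMF is $2K$-limited.

**Theorem 3.** *Let $1\le f\le n/40$, $H\ge2$ and $\delta s\ge Cq$. Suppose a $q$-limited algorithm finds an $\epsilon$-stationary point in $T$ rounds with probability at least $2/3$ on every instance satisfying Assumptions 1 to 3. Then $T>\sqrt n/(4M)$. If $\delta s\ge Cq\log(2n)$, then also $T\ge cfs/(qM)$. Both bounds hold already for identical one-dimensional quadratic losses.*

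**Proof.** Take $\ell(\theta)=L\theta^2/2-2\epsilon u\theta$ with a uniform sign $u$. Its gap is $2\epsilon^2/L\le\Delta$, and every $\epsilon$-stationary point has sign $u$. A call returns $L\theta-2\epsilon u\gamma/\pi$, where $\gamma$ is Bernoulli($\pi$) and $\pi=4/s$. The variance is at most $\sigma^2$.

Suppose that $qD\pi\le\delta/20$ and that, with probability at least $0.95$, no client is authorized more than $D$ times. Use the tape attack of Lemma 7 with tapes of length $qD$. A call receives the next tape symbol when an upload first uses it. Once the tape is exhausted, fresh Bernoulli masks are used.

If no client is authorized more than $D$ times, every response that is used depends on $u$ only through $u\gamma$ with a symmetric $\gamma$. The transcript is then independent of $u$. So the success probability is at most $0.55<0.95\cdot2/3$, a contradiction.

If $T\le\sqrt n/(4M)$, some client is authorized twice with probability at most $(MT)^2/(2n)\le1/32$, and $D=1$ gives this contradiction. If $\delta s\ge Cq\log(2n)$ and $T\le cfs/(qM)$, then $D=D(T)$ from Lemma 6 does. □

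## 5. Examples

The results of this paper are theoretical, and we report no numerical experiments. We evaluate (1) in two settings.

### 5.1. Full Participation

Let $M=n$. Under the hypotheses of Theorem 2 we have $z\le n$. Also $H\sqrt{s/n}\le H+Hs/n$ and $\sqrt{H\delta s}\le H+\delta s$. Therefore

$$T^*=\tilde\Theta\Big(\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma^2}{n\epsilon^4}+\frac{\delta\sigma^2}{\epsilon^2}\Big).$$

The first two terms are needed even without an attack. Once $H\ge f$, the Byzantine clients cost at most logarithmic factors.

### 5.2. A Growing Population

Fix $L$, $\Delta$, $\sigma>0$, $\delta\le1/40$, $M$ and $q$, and let $\zeta=0$. Let $n\asymp\epsilon^{-a}$ as $\epsilon\to0$. Table 1 gives the exponent of $1/\epsilon$ in the number of rounds.

**Table 1.** Exponents implied by Theorems 2 and 3.

| Population | Minimax exponent | Lower bound for $q$-limited methods |
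|---|---|---|
| $0<a\le1$ | $4-a$ | $2+a$ |
| $1\le a\le2$ | $3$ | $2+a$ |
| $2\le a\le4$ | $2+a/2$ | $2+a$ |
| $a\ge4$ | $4$ | $2+a$ |

The minimax complexity is not monotone in $n$. More clients first help, because they supply more unauthorized computation. They later hurt, because they supply the attacker with more identities. For every $a>1$, methods with a fixed $q$ are polynomially slower than FEDRUF.

## 6. Conclusions

We have determined, up to logarithmic factors, the minimax round complexity of smooth non-convex FL in which unauthorized clients compute and a fixed set of at most $n/40$ clients is Byzantine. The result holds down to a logarithmic factor above the heterogeneity floor. Unauthorized computation keeps the complexity bounded as the population grows. Repeated contact with the same clients reduces the Byzantine term from order $\epsilon^{-4}$ to order $\epsilon^{-2}$.

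We have not optimized the logarithms or the constant $1/40$. Byzantine fractions near $1/2$, and the improvements available when individual sample gradients are smooth, are not covered.

## References

1. McMahan, B.; Moore, E.; Ramage, D.; Hampson, S.; Agüera y Arcas, B. Communication-efficient learning of deep networks from decentralized data. In Proceedings of AISTATS, 2017.
2. Li, B.; Chen, S.; Yu, K. Model fusion from unauthorized clients in federated learning. *Mathematics* **2022**, *10*, 3751.
3. Karimireddy, S.P.; He, L.; Jaggi, M. Learning from history for Byzantine robust optimization. In Proceedings of ICML, 2021.
4. Karimireddy, S.P.; He, L.; Jaggi, M. Byzantine-robust learning on heterogeneous datasets via bucketing. In Proceedings of ICLR, 2022.
5. Shi, Q.; Peng, J.; Yuan, K.; Wang, X.; Ling, Q. Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity. *arXiv* **2025**, arXiv:2503.16337.
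6. Alistarh, D.; Allen-Zhu, Z.; Li, J. Byzantine stochastic gradient descent. In Proceedings of NeurIPS, 2018.
7. Allen-Zhu, Z.; Ebrahimian, F.; Li, J.; Alistarh, D. Byzantine-resilient non-convex stochastic gradient descent. In Proceedings of ICLR, 2021.
8. Gorbunov, E.; Borzunov, A.; Diskin, M.; Ryabinin, M. Secure distributed training at scale. In Proceedings of ICML, 2022.
9. Allouah, Y.; Farhadkhani, S.; Guerraoui, R.; Gupta, N.; Pinot, R.; Rizk, G.; Voitovych, S. Byzantine-robust federated learning: Impact of client subsampling and local updates. In Proceedings of ICML, 2024.
10. Malinovsky, G.; Richtárik, P.; Horváth, S.; Gorbunov, E. Byzantine robustness and partial participation can be achieved at once: Just clip gradient differences. In Proceedings of NeurIPS, 2024.
11. Otsuka, K.; Takezawa, Y.; Yamada, M. Delayed momentum aggregation: Communication-efficient Byzantine-robust federated learning with partial participation. *arXiv* preprint, **2025**.
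12. Diakonikolas, I.; Kamath, G.; Kane, D.M.; Li, J.; Moitra, A.; Stewart, A. Being robust (in high dimensions) can be practical. In Proceedings of ICML, 2017.
13. Kane, D.M.; Diakonikolas, I.; Xiao, H.; Liu, S. Online robust mean estimation. In Proceedings of SODA, 2024.
14. Nemirovski, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley, 1983.
15. Tyurin, A.; Richtárik, P. On the optimal time complexities in decentralized stochastic asynchronous optimization. In Proceedings of NeurIPS, 2024.
16. Carmon, Y.; Duchi, J.C.; Hinder, O.; Sidford, A. Lower bounds for finding stationary points I. *Math. Program.* **2020**, *184*, 71–120.
17. Arjevani, Y.; Carmon, Y.; Duchi, J.C.; Foster, D.J.; Srebro, N.; Woodworth, B. Lower bounds for non-convex stochastic optimization. *Math. Program.* **2023**, *199*, 165–214.
18. Peng, Y.; Tang, Z.; Jia, W. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. *arXiv* **2026**, arXiv:2609.00045.
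19. Chen, M.; Gao, C.; Ren, Z. Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* **2018**, *46*, 1932–1960.
20. Tropp, J.A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **2012**, *12*, 389–434.
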